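# A Short Proof of Dimension Detection from Samples of Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giesen and Wagner proved that the dimension $k$ of a smooth manifold in $\mathbb R^d$ can be computed from the adaptive neighborhood of a single point of an $(\varepsilon,\delta)$-sample in time $d2^{O(k^7\log k)}$, with sampling constants independent of $k$ and $d$. We give a short, self-contained proof of this theorem. The geometry reduces to two inequalities for the distance function of the manifold. The algorithm adds directions to a subspace and deletes directions from it, and a potential function shows that it stops after at most $4k$ changes. The sampling constants remain absolute, and the running time is $d2^{O(k)}$.

## 1. Introduction

Dimension detection asks for the dimension $k$ of an unknown manifold $M\subset\mathbb R^d$, given only a finite sample $P\subset M$. It is a first step in manifold learning, since many reconstruction methods take $k$ as an input. The interesting case is that of large $d$, where a running time exponential in $d$ cannot be afforded.

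Dey et al. [8] solved the problem for $(\varepsilon,\delta)$-samples by means of the $d$-dimensional Voronoi diagram. Giesen and Wagner [10] replaced this diagram by the *adaptive neighborhood* of a sample point. Their main result, Theorem 3 of [10], says that this neighborhood reveals $k$ in time $d2^{O(k^7\log k)}$, under a sampling condition with absolute constants. Their proof has two difficult ingredients. One is the Close Point Lemma, which bounds the distance from a point of a tangent space to $M$. The other is the approximation algorithm of Har-Peled and Varadarajan [11] for best-fit flats.

Cheng et al. [6] later obtained the running time $d2^{O(k)}$ by analyzing principal components, so the time bound proved here is not new. Cheng and Chiu [5] treated the different model of Poisson samples. The Close Point Lemma has become a standard tool; see [1] and [3] for such estimates in terms of the reach. It can also be derived by following a geodesic and applying a curvature bound like the one in [12]. That shortens the geometry but leaves the algorithmic part to [11] or [6].

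In this paper we prove both parts directly, using only elementary analysis and linear algebra. The simplifications are as follows.

(1) The Close Point Lemma follows by differentiating $\operatorname{dist}(p+tv,M)/t$ once. This is an infinitesimal form of the descent argument in [10], and it needs neither geodesics nor a curvature bound.

(2) The case distinction in the Large Angle Lemma of [10] disappears, because every flat of dimension less than $k$ is orthogonal to some non-zero tangent vector.

(3) No best-fit flat and no eigenvalue is computed or estimated. A local search with two rules finds $k$ exactly, and its analysis takes half a page. This is the main new step.

Growing a subspace greedily is a familiar way to estimate a tangent space of known dimension; see, for instance, Dey et al. [7]. Alternating insertions with deletions is familiar from sparse regression [14]. Here the deletions serve to keep the sampling constants independent of $k$. The sources of the other ingredients are given where they are used. The results of [10] on connectivity and geodesic distances are separate from the dimension theorem, and we do not treat them.

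## 2. Samples and Adaptive Neighborhoods

The setting is that of [10]. Let $M\subset\mathbb R^d$ be a compact embedded $C^2$ manifold without boundary. Its components have positive, possibly different, dimensions, and $\dim_pM$ is the dimension of the component containing $p$. We regard the tangent space $T_xM$ and the normal space $N_xM$ as linear subspaces. If the distance from a point $a$, restricted to $M$, has a local extremum at $x$, then $a-x\in N_xM$. We write $D(z)=\operatorname{dist}(z,M)$.

**Local Feature Size.** The *medial axis* is the closure of the set of points that have more than one nearest point in $M$. The *local feature size* $f(x)$ is the distance from $x\in M$ to the medial axis [2]. As in [10], we have the standing assumption $0<f<\infty$. Being distance functions, $D$ and $f$ are $1$-Lipschitz.

**Samples.** Let $0<\delta<\varepsilon$. A finite set $P\subset M$ is an *$(\varepsilon,\delta)$-sample* if every $x\in M$ is within distance $\varepsilon f(x)$ of $P$, and $\|p-q\|\ge\delta f(p)$ for all distinct $p,q\in P$.

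**Adaptive Neighborhoods.** For $p\in P$ and $c>1$, put
$$r(p)=\operatorname{dist}(p,P\setminus\{p\}),\qquad N_c(p)=\{q\in P\setminus\{p\}:\|q-p\|\le c\,r(p)\}.$$

Running times count arithmetic operations, comparisons and square roots of real numbers.

## 3. The Manifold and Its Tangent Spaces

We show that $M$ stays close to its tangent spaces, and then deduce the converse. The first inequality goes back to Federer [9, Theorem 4.8]. We prove it by a maximization argument known from the theory of Chebyshev sets [4], [13].

**Lemma 1 (Chord Lemma).** *If $x,y\in M$ and $n\in N_xM$ is a unit vector, then*
$$\langle y-x,n\rangle\le\frac{\|y-x\|^2}{2f(x)}.$$

*Proof.* For $r>0$, expanding $\|y-x-rn\|^2\ge r^2$ shows that
$$D(x+rn)=r\quad\Longleftrightarrow\quad\langle y-x,n\rangle\le\frac{\|y-x\|^2}{2r}\ \text{ for all }y\in M. \tag{1}$$
These conditions hold for all small $r$, by Taylor's formula for $y$ near $x$ and trivially for the remaining $y$. It suffices to prove them for every $r<f(x)$.

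Choose $s\in(0,r)$ so small that $a=x+sn$ satisfies $D(a)=s$. The closed ball $B$ of radius $r-s$ about $a$ misses the medial axis. Fix $\lambda\in(0,1)$, and let $z$ maximize $D(z)-\lambda\|z-a\|$ over $B$. Then
$$D(z)\ge s+\lambda\|z-a\|>0.$$

Let $y_0$ be the unique point of $M$ nearest to $z$, and put $e=(z-y_0)/D(z)$. Let $y_t$ be a point of $M$ nearest to $z+te$. Compactness and uniqueness give $y_t\to y_0$ as $t\downarrow0$, so
$$D(z+te)=\|z-y_t+te\|\ge\|z-y_t\|+t\Big\langle e,\frac{z-y_t}{\|z-y_t\|}\Big\rangle\ge D(z)+t-o(t).$$
Since $\lambda<1$, the maximizer $z$ cannot be interior to $B$. Thus $D(z)\ge s+\lambda(r-s)$, and letting $\lambda\to1$ gives $\max_BD\ge r$. But $x+rn$ is the only point of $B$ at distance at least $r$ from $x$. Hence $D(x+rn)=r$. □

**Lemma 2 (Close Point Lemma).** *Let $p\in M$, scale so that $f(p)=1$, and let $v\in T_pM$ be a unit vector. Then $D(p+tv)\le4t^2$ for $0<t\le\frac14$.*

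*Proof.* The function $g(t)=D(p+tv)$ is Lipschitz. Moreover $g(t)/t\to0$ as $t\downarrow0$, because $v$ is the velocity of a curve in $M$. It therefore suffices to show that $(g(t)/t)'\le4$ at every $t\in(0,\frac14)$ where $g$ is differentiable, and to integrate.

If $g(t)=0$, then $g'(t)=0$ and the bound is clear. Otherwise let $x\in M$ be nearest to $p+tv$, and put $n=(p+tv-x)/g(t)\in N_xM$. The function $s\mapsto\|p+sv-x\|$ is at least $g$ and equals $g$ at $t$, so $g'(t)=\langle v,n\rangle$. Also $\|x-p\|\le g(t)+t\le2t$, and hence $f(x)\ge\frac12$. Lemma 1, applied at $x$ with the normal $-n$, gives
$$t^2\Big(\frac{g(t)}t\Big)'=tg'(t)-g(t)=\langle x-p,n\rangle\le\frac{\|x-p\|^2}{2f(x)}\le4t^2.\qquad\square$$

## 4. Dimension Detection

The plan is to show that the directions from $p$ to its neighbors come close to every tangent direction, are nearly tangent themselves, and are few in number. The algorithm uses nothing else.

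Throughout this section $P$ is an $(\varepsilon,\delta)$-sample, and
$$c\delta\ge6\varepsilon,\qquad 6c^3\varepsilon\le1. \tag{2}$$
In particular, $c>6$ and $\varepsilon<1/1296$. Fix $p\in P$, and put $T=T_pM$, $k=\dim T$ and
$$U=\Big\{\frac{q-p}{\|q-p\|}:q\in N_c(p)\Big\}.$$
Translation and scaling do not change $U$, so we assume $p=0$ and $f(p)=1$. The components of a vector $w$ in $T$ and $T^\perp$ are denoted by $w_T$ and $w_N$.

**Lemma 3 (Covering Lemma).** *For every unit vector $v\in T$ there is $u\in U$ with $\langle u,v\rangle\ge\sqrt3/2$.*

*Proof.* By Lemma 2 there is $x\in M$ with $\|x-4\varepsilon v\|\le64\varepsilon^2$. Then $f(x)\le1+\|x\|\le1+8\varepsilon$, so some $q\in P$ satisfies
$$\|q-4\varepsilon v\|\le\varepsilon(1+8\varepsilon)+64\varepsilon^2\le2\varepsilon.$$
Thus $0<\|q\|\le6\varepsilon\le c\delta\le c\,r(p)$, which means that $q\in N_c(p)$. The angle between $q$ and $v$ is at most $\arcsin(2\varepsilon/4\varepsilon)=\pi/6$. □

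The next lemma uses the farthest point and packing arguments of [10, Lemmas 2 and 9].

**Lemma 4.** *Every $u\in U$ satisfies $\|u_N\|\le c\varepsilon/(1-\varepsilon)$, and $|N_c(p)|\le(1+2c^2)^k$.*

*Proof.* Write $r=r(p)$. Among the points of $M$ of norm at most $r/2$, let $x$ have the largest norm. Then $x\ne p$ because $k\ge1$. No sample point is closer to $x$ than $p$ is, so $\|x\|\le\varepsilon f(x)$.

If $\|x\|<r/2$, then $x$ is a local maximum of the norm on $M$, so $-x\in N_xM$. Lemma 1 with $y=p$ then gives $\|x\|\ge2f(x)$, a contradiction. Hence $r/2=\|x\|\le\varepsilon(1+r/2)$, and the radius $R=cr$ of the neighborhood satisfies
$$R\le\frac{2c\varepsilon}{1-\varepsilon}\le3c\varepsilon.$$
Lemma 1 at $p$ gives $\|q_N\|\le\|q\|^2/2\le\|q\|R/2$ for $q\in N_c(p)$. This proves the first claim.

By (2) we have $R\le\frac14$, $R^2\le\delta/4$ and $4R/\delta\le2c^2$. Distinct $q,q'\in N_c(p)$ therefore satisfy
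$$\|q_T-q'_T\|\ge\delta f(q)-R^2\ge\delta(1-R)-R^2\ge\delta/2.$$
So the open balls in $T$ of radius $\delta/4$ about the points $q_T$ are disjoint. They lie in a ball of radius $R+\delta/4$, and comparing volumes gives $|N_c(p)|\le(1+4R/\delta)^k\le(1+2c^2)^k$. □

These lemmas already give the angle bounds of [10, Theorem 2], with $\pi/3$ in place of the constant $\beta_0<\pi/4$ obtained there.

**Theorem 1.** *Assume (2). Then*

1. *for every $q\in N_c(p)$, the angle $\alpha$ between $pq$ and $T_pM$ satisfies $\sin\alpha\le c\varepsilon/(1-\varepsilon)$;*
2. *every flat $L$ through $p$ with $\dim L<k$ makes an angle of at least $\pi/3$ with some edge $pq$, $q\in N_c(p)$.*

*Proof.* The first part is contained in Lemma 4. For the second, choose a unit vector $v\in T\cap L^\perp$. Lemma 3 gives $u\in U$ with $\operatorname{dist}(u,L)\ge\langle u,v\rangle\ge\sqrt3/2$. □

It remains to compute $k$ from $U$. Although $T$ is unknown, we can estimate $\|w_T\|$ for any unit vector $w$ by
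$$h(w)=\max_{u\in U}\langle u,w\rangle.$$
Indeed, $\langle u,w\rangle=\langle u,w_T\rangle+\langle u_N,w\rangle$, and the last term has absolute value at most $c\varepsilon/(1-\varepsilon)<\frac1{30}$. Since $\sqrt3/2>\frac56$, Lemma 3 yields
$$\tfrac56\|w_T\|-\tfrac1{30}\ \le\ h(w)\ \le\ \|w_T\|+\tfrac1{30}. \tag{3}$$

**The Algorithm.** Maintain a linear subspace $W$ with an orthonormal basis $e_1,\dots,e_m$. A *test vector* is a non-zero vector $z=\sum a_ie_i$ with integer coefficients and $\sum|a_i|\le3m$. Start with $W=\{0\}$ and repeat the following.

1. *Shrink.* If some test vector $z$ has $h(z/\|z\|)\le\frac25$, replace $W$ by $W\cap z^\perp$.
2. *Grow.* Otherwise, if some $u\in U$ has $\operatorname{dist}(u,W)\ge\frac56$, replace $W$ by $W+\mathbb Ru$.

When neither rule applies, stop and output $m$.

**Lemma 5 (Local Search Lemma).** *The algorithm changes $W$ at most $4k$ times, keeps $m\le k+1$, and outputs $k$.*

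*Proof.* We first show that it cannot stop unless $m=k$. If $m<k$, then Theorem 1 provides a vector $u$ for the second rule.

If $m>k$, then $W$ contains a unit vector $y$ orthogonal to $T$. Round the coordinates of $2\sqrt m\,y$ in the basis $e_1,\dots,e_m$ to nearest integers $a_i$. This moves the vector by at most $\sqrt m/2$, so the result $z$ satisfies
$$\|z_T\|\le\tfrac12\sqrt m,\qquad\tfrac32\sqrt m\le\|z\|\le\tfrac52\sqrt m.$$
Then $\sum|a_i|\le\sqrt m\,\|z\|\le3m$, so $z$ is a test vector. By (3), $h(z/\|z\|)\le\frac13+\frac1{30}<\frac25$. Hence the first rule applies. This also shows that $m$ never exceeds $k+1$.

To bound the number of changes, let $\pi_W$ and $\pi_T$ be the orthogonal projections onto $W$ and $T$. Consider their squared Frobenius distance
$$\Phi(W)=\operatorname{tr}\big((\pi_W-\pi_T)^2\big)=k+\sum_{i=1}^m\big(1-2\|(e_i)_T\|^2\big).$$
It is non-negative, does not depend on the choice of basis, and initially equals $k$.

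- Shrinking deletes $w=z/\|z\|$ from a suitable orthonormal basis of $W$. Here $h(w)\le\frac25$, so $\|w_T\|\le\frac35$ by (3).
- Growing appends to the basis the normalized component $w$ of $u$ orthogonal to $W$. Here $h(w)\ge\langle u,w\rangle=\operatorname{dist}(u,W)\ge\frac56$, so $\|w_T\|\ge\frac45$ by (3).

In either case $\Phi$ decreases by at least
$$1-2\big(\tfrac35\big)^2=2\big(\tfrac45\big)^2-1=\tfrac7{25}>\tfrac14.$$
Hence there are at most $4k$ changes. □

We can now state the main theorem, which contains [10, Theorem 3].

**Theorem 2.** *Fix any $\rho_0\in(0,1)$ and $c\ge6/\rho_0$, and let $\varepsilon_0=1/(6c^3)$. For example, take $\rho_0=\frac12$, $c=12$ and $\varepsilon_0=1/10368$. Let $P$ be an $(\varepsilon,\delta)$-sample of $M\subset\mathbb R^d$ with $\varepsilon_0>\varepsilon>\delta\ge\rho_0\varepsilon>0$. Then for every $p\in P$, the dimension $k=\dim_pM$ can be computed deterministically from $p$ and $N_c(p)$ in time*
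$$d\,2^{O(k)}.$$

*Proof.* The hypotheses imply (2). Form $U$ and run the algorithm. By Lemma 5 it outputs $k$ after at most $4k+1$ rounds, each with $m\le k+1$.

A round lists at most $2^m\binom{4m}m\le32^m$ test vectors and spends time $O(d(m+|U|))$ on each. Checking the second rule and updating the basis by Gram–Schmidt take time $O(d(m+1)(m+|U|))$. Finally, $|U|\le|N_c(p)|=2^{O(k)}$ by Lemma 4. □

## 5. Conclusion

The dimension theorem of Giesen and Wagner follows from the Chord Lemma, one differentiation, a packing bound and a local search. The manifold enters the search only through the estimates of Lemmas 3 and 4.

Those estimates would not suffice for growing alone. The $k+1$ coordinate vectors of $\mathbb R^{k+1}$ are orthonormal, yet all lie within $1/\sqrt{k+1}$ of the $k$-dimensional subspace $(1,\dots,1)^\perp$. For large $k$ they all look nearly tangent, and a greedy procedure could select every one of them. The shrinking rule detects the normal direction hidden in their span, which is why a single sampling density works in all dimensions.
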